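# LIMITS OF INTERIOR POINT RE-OPTIMIZATION WHEN THE CONSTRAINT MATRIX CHANGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data of a linear program move along a line segment of strictly feasible problems with full row rank. We ask how many starting points must be stored so that every problem on the segment can be re-optimized, at barrier parameter $\mu$, by one Newton step. The conditions of Gondzio and Grothey give a list of order $1/\mu$, and order $1/\sqrt\mu$ suffices if the constraint matrix is fixed. We show that in general the exponent 1 cannot be lowered. For each $r\ge1$ and all sufficiently small $\mu$, a matrix change of rank at most $r$ can force $\mu^{-\gamma}$ points, where $\gamma=\max\{0.52,\,1-46r^{-1/3}\}$. The examples have only $O_r(\log^3(1/\mu))$ variables and are polynomially conditioned. Conversely, for perturbations of bounded size and rank at most $r$, the exponent never exceeds $1-c/\sqrt{r\ln(r+1)}$, where $c>0$ is an absolute constant.

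**Key words.** interior point methods, warm start, parametric linear programming, lower bounds

**AMS subject classifications.** 90C51, 90C31, 90C60

## 1. Introduction

An interior point method that has solved one linear program can often solve a nearby one very quickly. Gondzio and Grothey [8] give conditions under which a well-centered point absorbs a change of all the data $A,b,c$ in one Newton step. They suggest using these conditions to select a starting point from a stored list. They absorb larger perturbations in several steps, and they interpret this as moving through problems whose data change gradually from the old values to the new ones.

This raises a quantitative question. How long must the list be if every problem between the old data and the new data is to be re-optimized in one step?

The small components of a $\mu$-center are of order $\mu$. The conditions of [8], like those of Yıldırım and Wright [17], therefore allow changes of order $\mu$ and lead to a list of order $1/\mu$, with a factor that depends on size and conditioning. Such short moves may be needed near a change of optimal basis. It is much less clear that nearly $1/\mu$ of them can be needed on one segment.

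Earlier work suggests that they might not be. Giesen, Mueller, Laue and Swiercy [7] show that $\Theta(\epsilon^{-1/2})$ solutions are needed in the worst case to approximate a concavely parameterized problem to accuracy $\epsilon$. A similar bound holds here when only $b$ and $c$ change. Hence examples with a fixed matrix and exponentially many optimal bases, such as Murty's [14], do not answer the question. Giesen, Jaggi and Laue [6] obtain $\Theta(1/\epsilon)$ for a class that allows nonlinear dependence on the parameter. They reuse a stored solution unchanged, whereas a Newton step adapts it to the new data. Newton steps under changes of the right-hand side are analysed in [5, 10]. Derval et al. [3] exploit the low rank of a matrix change to re-evaluate a simplex basis cheaply.

We prove that the worst-case exponent $\gamma_r$ of $1/\mu$, for bounded perturbations whose matrix part has rank at most $r$, satisfies

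$$\frac{c}{\sqrt{r\ln(r+1)}}\ \le\ 1-\gamma_r\ \le\ \frac{46}{r^{1/3}}.$$

We also prove $\gamma_1\ge0.52$. Here $b$ and $c$ may change together with the matrix. The lower bounds allow arbitrary stored points and even a slowly growing number of Newton iterations. They hold for problems of polylogarithmic size, so factors polynomial in the dimension and conditioning cannot rescue a smaller exponent.

Both bounds come from matrices of low rank that are nonnegative above the diagonal and nonpositive below it. Every segment of linear programs produces such a matrix, and we show that some diagonal entry must be small. In the other direction, we turn self-similar matrices of this kind into very small linear programs.

Section 2 defines the problem and states the two theorems. Section 3 proves the upper bound. Section 4 constructs the matrices for the lower bound, and Section 5 converts them into linear programs. Section 6 discusses what remains open.

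## 2. Preliminaries

Norms are Euclidean, $e$ is the vector of ones, and $X,S$ are the diagonal matrices built from $x,s$.

### 2.1. Segments of Linear Programs

For $t\in[0,1]$ consider the primal-dual pair

$$\min\{c_t^Tx: A_tx=b_t,\ x\ge0\},\qquad \max\{b_t^Ty: A_t^Ty+s=c_t,\ s\ge0\},$$

where $x,s\in\mathcal R^n$ and $(A_t,b_t,c_t)=(A_0,b_0,c_0)+t(\dot A,\dot b,\dot c)$. We call this family a *segment* if, for every $t$, the matrix $A_t$ has full row rank and there is a feasible point with $x,s>0$. The *rank* of the segment is the rank of $\dot A$.

Fix $\mu>0$. The $\mu$-center $(x_t,y_t,s_t)$ is the unique feasible point with $XSe=\mu e$. It is continuous in $t$ by the implicit function theorem.

The derivative in $t$ of the Lagrangian $c_t^Tx+y^T(b_t-A_tx)$ is

$$\ell(x,y)=\dot c^Tx+\dot b^Ty-y^T\dot Ax.$$

We say that the perturbation has *size at most* $V$ if $|\ell(x_t,y_{t'})|\le V$ for all $t,t'$. This measure is invariant under row and column scaling. If $\|x_t\|\le R_x$ and $\|y_t\|\le R_y$, one may take $V=\|\dot c\|R_x+\|\dot b\|R_y+\|\dot A\|R_xR_y$.

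A class of segments is *polynomially conditioned* if one polynomial in $n$ bounds, for every $t$, the norms of the data, of a right inverse of $A_t$, and of a feasible point with $x,s\ge e/n$.

### 2.2. Re-optimization from a List of Candidates

At a point with $x,s>0$, put $\xi_b=b_t-A_tx$ and $\xi_c=c_t-A_t^Ty-s$. The Newton system is

$$\begin{bmatrix}A_t&0&0\\0&A_t^T&I\\S&0&X\end{bmatrix}\begin{bmatrix}\Delta x\\\Delta y\\\Delta s\end{bmatrix}=\begin{bmatrix}\xi_b\\\xi_c\\\xi_\mu\end{bmatrix}.\tag{2.1}$$

The *restoration step* of [8] sets $\xi_\mu=0$. It computes $\Delta x$ with $\xi_c$ replaced by zero, computes $(\Delta y,\Delta s)$ with $\xi_b$ replaced by zero, and takes full steps.

Our lower bound permits more general iterations.

- The primal and dual directions may use different right-hand sides. In each, $\xi_b$ or $\xi_c$ may be replaced by zero, and $\xi_\mu$ may be any vector of polynomials of degree at most two in $(x,s)$.
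- The primal stepsize is either a prescribed constant or a prescribed multiple of one of the ratios $-x_j/\Delta x_j$. The dual stepsize is chosen in the same way from $s$ and $\Delta s$.

This covers the usual centering targets and ratio tests. It does not cover multiple centrality correctors.

A *candidate* is an arbitrary starting point with $x,s>0$, together with the rules for the right-hand sides and the constants for each iteration. The choice among the $n+1$ stepsizes in each space may depend on $t$ in any way. A candidate *serves* $t$ in $T$ iterations if, in at most $T$ iterations, it can reach a feasible point of problem $t$ with $x^Ts\le2n\mu$. Let $K_T$ be the least number of candidates that together serve all $t\in[0,1]$.

**THEOREM 2.1.** *Let $r\ge1$ and $\gamma=\max\{0.52,\,1-46r^{-1/3}\}$. There is $c_r>0$ such that, for every sufficiently small $\mu$, some segment of rank at most $r$, with perturbation of size at most $2$ and $n=O_r(\log^3(1/\mu))$, satisfies*

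$$K_T\ge\mu^{-\gamma}\qquad\text{for all }\ T\le c_r\frac{\ln(1/\mu)}{\ln\ln(1/\mu)}.$$

*For each $r$ these segments are polynomially conditioned.*

**THEOREM 2.2.** *There are absolute constants $C,c>0$ such that every segment of rank at most $r$, $r\ge1$, with perturbation of size at most $V$, $V\ge\mu$, satisfies*

$$K_1\le C\sqrt r\,(V/\mu)^{1-c/\sqrt{r\ln(r+1)}}.$$

*The candidates can be taken to be $\mu$-centers, each followed by one restoration step that ends at a feasible point with $\|XSe-\mu e\|\le\mu/4$.*

## 3. Absorbing Perturbations of Low Rank

### 3.1. The Distance between Two Centers

Define

$$D(t,t')=\sum_{j=1}^n\frac{(x_{t,j}-x_{t',j})^2}{x_{t,j}\,x_{t',j}},\qquad \Omega(t,t')=\ell(x_t,y_{t'})-\ell(x_{t'},y_t).$$

**LEMMA 3.1.** *We have $\mu D(t,t')=(t'-t)\,\Omega(t,t')$.*

*Proof.* Feasibility gives

$$x_t^Ts_{t'}=c_t^Tx_t-b_{t'}^Ty_{t'}+(t'-t)\,\ell(x_t,y_{t'}).$$

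Add the same equation with $t$ and $t'$ exchanged. Both duality gaps equal $n\mu$, and $x_t^Ts_{t'}+x_{t'}^Ts_t-2n\mu=\mu D(t,t')$. □

**LEMMA 3.2.** *If $D(t,t')\le1/100$, the restoration step for problem $t'$ from $(x_t,y_t,s_t)$ ends at a feasible point with $\|\bar X\bar Se-\mu e\|\le\mu/4$.*

*Proof.* The ratios $x_{t',j}/x_{t,j}$ and their reciprocals $s_{t',j}/s_{t,j}$ are at most $1.11$. Hence $\|X^{-1}(x_{t'}-x_t)\|$ and $\|S^{-1}(s_{t'}-s_t)\|$ are at most $0.11$.

Since $XS=\mu I$, the primal direction minimizes $\|X^{-1}\Delta x\|$ subject to $A_{t'}\Delta x=\xi_b$. The dual direction minimizes $\|S^{-1}\Delta s\|$ subject to $A_{t'}^T\Delta y+\Delta s=\xi_c$. The difference of the two centers satisfies these constraints, so both minima are at most $0.11$. The new point is therefore positive, and its complementarity error is at most $(0.22+0.11^2)\mu<\mu/4$. □

Put $t_0=0$. Let $t_i$ be the first $t\in(t_{i-1},1]$ with $D(t_{i-1},t)=1/100$, as long as one exists. By Lemma 3.1,

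$$(t_i-t_{i-1})\,\Omega(t_{i-1},t_i)=\mu/100.\tag{3.1}$$

Since $|\Omega|\le2V$, the process stops at some $t_N$ with $N\le200V/\mu$. By Lemma 3.2 the centers at $t_0,\dots,t_N$ serve the whole segment, so $K_1\le N+1$. This is the linear bound.

If $\dot A=0$, then $\Omega(t,t'')=\Omega(t,t')+\Omega(t',t'')$. Equation (3.1) and the Cauchy–Schwarz inequality then give the analogue of the square-root bound in [7]:

$$N\le10\sqrt{\Omega(0,1)/\mu}=10\sqrt{D(0,1)}\le\sqrt{200V/\mu}.\tag{3.2}$$

When the matrix changes, $\Omega$ need not be additive. We shall use only its sign pattern, its size and its rank.

### 3.2. Sign-Triangular Matrices

Call a square matrix $M$ *sign-triangular* if $M_{ij}\ge0$ for $i<j$ and $M_{ij}\le0$ for $i>j$. Let $\|M\|_{\rm f}$ be the minimum of $\max_i\|u_i\|\max_j\|v_j\|$ over factorizations $M_{ij}=u_i^Tv_j$. This is the factorization norm usually denoted $\gamma_2$. We use three standard facts.

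1. If $M$ has rank at most $d$, then $\max|M_{ij}|\le\|M\|_{\rm f}\le\sqrt d\max|M_{ij}|$, and the vectors may be taken in $\mathcal R^d$ [12].
2. Hilbert's inequality [9], applied to each coordinate, gives $\big|\sum_{i\ne j}u_i^Tv_j/(j-i)\big|\le\pi J$ for vectors $u_1,\dots,u_J,v_1,\dots,v_J$ of norm at most one.
3. Bernstein's inequality gives $|p'(0)|\le2k\max_{[-1/2,1/2]}|p|$ for every polynomial $p$ of degree at most $k$.

The next proof combines several known devices. Testing a triangular pattern against Hilbert's matrix goes back to [11]. Random exponential weights that lose little entropy appear in [4]. Bounding a linear Hermite coefficient through Bernstein's inequality comes from the theory of $K$-convexity [15]. Passing to a submatrix at a cost roughly exponential in $\sqrt d$ is in the spirit of [13].

Put $\eta=10^{-4}$ and $\Lambda=2\lceil C_0\sqrt{d\ln2d}\,\rceil$. Choose the absolute constant $C_0$ so large that, for every $d\ge1$,

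$$\Lambda\ge28,\qquad 2^{-\Lambda/2}+36\lceil\log_2\Lambda\rceil/\Lambda^2\le\eta^2/d.\tag{3.3}$$

**LEMMA 3.3.** *Let $M$ be sign-triangular, of rank at most $d$ and order $N\ge2\exp(9\Lambda)$, with $\|M\|_{\rm f}\le1$. Then $M$ has a principal submatrix of order at least $N\exp(-9\Lambda)$ and factorization norm at most $1/2$.*

*Proof.* Write $M_{ij}=u_i^Tv_j$ with vectors in the unit ball of $\mathcal R^d$. Form $J=2^\Lambda$ consecutive blocks of $N_0=\lfloor N/J\rfloor$ indices each.

*Step 1: random weights.* Let $\zeta,\zeta'$ be independent standard Gaussian vectors in $\mathcal R^d$. On block $\beta$, define a probability distribution by

$$p_\beta(i)\ \propto\ \exp\big(\sqrt\Lambda\,(\zeta^Tu_i+\zeta'^Tv_i)\big).$$

Let $u_\beta^*,v_\beta^*$ be the means of $u_i,v_i$ under $p_\beta$. Let $\Sigma_\beta,\Theta_\beta$ be the expectations over $\zeta,\zeta'$ of the corresponding covariance matrices. They are positive semidefinite with trace at most one. Gaussian integration by parts gives

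$$\mathbb E[u_\beta^*\zeta^T]=\sqrt\Lambda\,\Sigma_\beta,\qquad \mathbb E[v_\beta^*\zeta'^T]=\sqrt\Lambda\,\Theta_\beta.\tag{3.4}$$

The relative entropy $\mathcal H_\beta=\sum_ip_\beta(i)\ln(N_0p_\beta(i))\ge0$ equals

$$\sqrt\Lambda\,(\zeta^Tu_\beta^*+\zeta'^Tv_\beta^*)-\ln\Big(\frac1{N_0}\sum_i\exp\big(\sqrt\Lambda(\zeta^Tu_i+\zeta'^Tv_i)\big)\Big).$$

The logarithm has nonnegative expectation by Jensen's inequality. Thus (3.4) gives $\mathbb E\mathcal H_\beta\le2\Lambda$.

*Step 2: the sign pattern.* Put $\bar u_\beta(\zeta)=\mathbb E_{\zeta'}u_\beta^*$ and $\bar v_\beta(\zeta')=\mathbb E_\zeta v_\beta^*$. These are convex combinations of vectors from block $\beta$. Hence $\bar u_\beta^T\bar v_{\beta'}/(\beta'-\beta)\ge0$ for $\beta\ne\beta'$, and Hilbert's inequality gives

$$\frac1J\sum_{\beta\ne\beta'}\frac{|\bar u_\beta(\zeta)^T\bar v_{\beta'}(\zeta')|}{|\beta'-\beta|}\le\pi\qquad\text{for all }\zeta,\zeta'.$$

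For $z\in[-1,1]$, let $\mathbb E_z$ refer to jointly Gaussian standard vectors with $\mathbb E_z\zeta\zeta'^T=zI$. Then

$$F(z)=\frac1J\sum_{\beta\ne\beta'}\frac{\mathbb E_z\,\bar u_\beta(\zeta)^T\bar v_{\beta'}(\zeta')}{|\beta'-\beta|}$$

satisfies $|F(z)|\le\pi$.

Each numerator is a power series in $z$. Its $k$th coefficient is the inner product of the degree-$k$ Hermite components of $\bar u_\beta$ and $\bar v_{\beta'}$. By the Cauchy–Schwarz inequality, the absolute values of these coefficients sum to at most one. By (3.4), the linear coefficient is $\Lambda\operatorname{tr}(\Sigma_\beta\Theta_{\beta'})$.

The coefficients of $F$ therefore have absolute sum at most $2(1+\ln J)\le2\Lambda$. Truncation at degree $k=\lceil\log_2\Lambda\rceil$ changes $F$ by at most one on $[-1/2,1/2]$. Bernstein's inequality yields $F'(0)\le2k(\pi+1)\le9k$, that is,

$$\frac1J\sum_{\beta\ne\beta'}\frac{\operatorname{tr}(\Sigma_\beta\Theta_{\beta'})}{|\beta'-\beta|}\le\frac{9k}\Lambda.\tag{3.5}$$

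All terms in this sum are nonnegative.

*Step 3: nearly orthogonal covariances.* Choose an integer $l\in(\Lambda/2,\Lambda]$ uniformly. Partition the blocks into windows of $2^l$ consecutive blocks, and choose a window uniformly. Let $\Sigma,\Theta$ be the averages of $\Sigma_\beta,\Theta_\beta$ over that window.

In the mean of $\operatorname{tr}(\Sigma\Theta)$, the pairs $\beta=\beta'$ contribute at most $2^{-\Lambda/2}$. A pair $\beta\ne\beta'$ has weight at most

$$\frac2{\Lambda J}\sum_{l:\,2^l>|\beta'-\beta|}2^{-l}\le\frac4{\Lambda J|\beta'-\beta|}.$$

By (3.5) and (3.3), some window has $\operatorname{tr}(\Sigma\Theta)\le\eta^2/d$. Fix it, and let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalues at least $\eta/d$. Then

$$\operatorname{tr}((I-\Pi)\Sigma)\le\eta,\qquad \operatorname{tr}(\Pi\Theta)\le(d/\eta)\operatorname{tr}(\Sigma\Theta)\le\eta.$$

*Step 4: the submatrix.* For $i$ in block $\beta$, put

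$$Y_i=\|(I-\Pi)(u_i-u_\beta^*)\|^2+\|\Pi(v_i-v_\beta^*)\|^2.$$

Averaged over the window and over $\zeta,\zeta'$, the quantity $\sum_ip_\beta(i)Y_i/\eta+\mathcal H_\beta/\Lambda$ is at most $4$. Fix $\beta,\zeta,\zeta'$ for which it is at most $4$, and drop the subscript $\beta$.

The set $\mathcal I=\{i:Y_i\le8\eta\}$ has $p(\mathcal I)\ge1/2$. The log-sum inequality gives

$$4\Lambda\ge\mathcal H\ge p(\mathcal I)\ln(N_0/|\mathcal I|)-\ln2,$$

so $|\mathcal I|\ge N_0\exp(-8\Lambda)/4$. On $\mathcal I$, write

$$M_{ij}=(u_i-u^*)^T(v_j-v^*)+u_i^Tv^*+u^{*T}v_j-u^{*T}v^*.$$

Splitting the first term along $\Pi$ and $I-\Pi$ bounds its factorization norm by $4\sqrt{8\eta}<0.12$.

Divide $[-1,1]$ into twenty equal intervals. On a subset containing at least $|\mathcal I|/400$ indices, each of $u_i^Tv^*$ and $u^{*T}v_i$ stays within $1/20$ of a constant. On this subset $M=\alpha ee^T+M'$ for some scalar $\alpha$, with $\|M'\|_{\rm f}\le1/4$. The subset has at least

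$$\frac{N\exp(-8\Lambda)}{3200\cdot2^\Lambda}\ge N\exp(-9\Lambda)\ge2$$

elements. The submatrix thus has both a nonnegative and a nonpositive entry, which forces $|\alpha|\le1/4$. Its factorization norm is at most $1/2$. □

**LEMMA 3.4.** *A sign-triangular matrix of order $N$ and rank at most $d$ satisfies*

$$\min_i|M_{ii}|\le4\sqrt d\,N^{-1/(13\Lambda)}\max_{i,j}|M_{ij}|.$$

*Proof.* Assume $N\ge2$. Apply Lemma 3.3, with rescaling, $h=\lfloor\ln(N/2)/(9\Lambda)\rfloor$ times. This leaves a nonempty principal submatrix of factorization norm at most $2^{-h}\sqrt d\max|M_{ij}|$. Since $9/\ln2<13$, we have $2^{-h}\le4N^{-1/(13\Lambda)}$. □

*Proof of Theorem 2.2.* Take the points $t_i$ of (3.1), assume $N\ge1$, and set $M_{ij}=\Omega(t_{i-1},t_j)$ for $1\le i,j\le N$. By Lemma 3.1 this matrix is sign-triangular. Its entries have modulus at most $2V$, and the formula for $\ell$ shows that its rank is at most $d=2r+2$.

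At least $N/2$ indices have $t_i-t_{i-1}\le2/N$, and hence $M_{ii}\ge\mu N/200$. Lemma 3.4, applied to their principal submatrix, gives

$$(N/2)^{1+1/(13\Lambda)}\le800\sqrt d\,V/\mu.$$

The theorem follows from $K_1\le N+1$, Lemma 3.2 and $\Lambda=O(\sqrt{r\ln(r+1)})$. □

## 4. Perturbations That Are Hard to Absorb

We now prescribe the values of $\ell$ first and construct the linear programs afterwards.

### 4.1. Sweeps and Their Powers

A *sweep of rank $r$* on an ordered alphabet of $B\ge2$ letters is an array

$$\ell_{\alpha\beta}=f_\alpha+g_\beta+p_\alpha^Tq_\beta,\qquad p_\alpha,q_\beta\in\mathcal R^r,$$

that is positive for $\alpha<\beta$, zero for $\alpha=\beta$ and negative for $\alpha>\beta$. Put

$$\kappa_{\alpha\beta}=\max_\delta|(p_\alpha-p_\beta)^Tq_\delta|+\max_\delta|p_\delta^T(q_\beta-q_\alpha)|,\qquad H=\max_{\alpha,\beta}\big(|\ell_{\alpha\beta}|+\kappa_{\alpha\beta}\big).$$

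The sweep has *margin* $\rho\in(0,1]$ if

$$|\ell_{\alpha\beta}|\ge\max\{\rho\,\kappa_{\alpha\beta},\ \rho^2H\}\qquad(\alpha\ne\beta).\tag{4.1}$$

Let $0<\lambda<1$, and let $i=(i_0,\dots,i_{k-1})$ and $j=(j_0,\dots,j_{k-1})$ be words. The *$k$th power with ratio $\lambda$* is $L_{ij}=\sum_{a\le b}L^{ab}_{ij}$, where

$$L^{aa}_{ij}=\lambda^{2a}\ell_{i_aj_a},\qquad L^{ab}_{ij}=\lambda^{a+b}\big[(p_{i_a}-p_{j_a})^Tq_{j_b}+p_{i_b}^T(q_{j_a}-q_{i_a})\big]\quad(a<b).$$

Each $L^{ab}_{ij}$ vanishes when $i_a=j_a$, and $|L^{ab}_{ij}|\le\lambda^{a+b}\kappa_{i_aj_a}$ for $a<b$. The cross terms keep the rank from growing. Indeed, collecting the terms that involve both words gives

$$L_{ij}=F_i+G_j+P_i^TQ_j,\qquad P_i=\sum_a\lambda^ap_{i_a},\quad Q_j=\sum_a\lambda^aq_{j_a},\tag{4.2}$$

where $F$ and $G$ are sums of functions of at most two letters.

This formula is modelled on multiplication and dilation in the Heisenberg group. The vertical curves of unexpectedly large dimension in [2] suggested that it could improve on the additive case.

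### 4.2. Two Constructions

The first sweep is a version of the known approximation of the triangular matrix in rank $O(\log^3B)$ [1]. We include a proof to fix the constants.

**LEMMA 4.1.** *Let $r>46^3$ and $z=(r/65)^{1/3}$. There is a sweep of rank $r$ and margin $1/12$ with $\ln B\ge z-2$.*

*Proof.* Let $B=\lfloor\exp(z-1)\rfloor$ and $\chi(\omega)=\frac2\pi\sum_{h=1}^B\sin h\omega$. Then $\int_0^\pi\chi(\omega)\sin h\omega\,d\omega=1$ for $1\le h\le B$. Since $|\chi(\omega)|\le\frac2\pi\min\{B,\pi/\omega\}$, we also have

$$\Gamma:=\int_0^\pi|\chi|\le2(1+\ln B)\le2z.$$

Draw $J=\lceil32z^3\rceil$ independent frequencies $\omega_l$ with density $|\chi|/\Gamma$, and put

$$\ell_{\alpha\beta}=\frac\Gamma J\sum_{l=1}^J\operatorname{sgn}\chi(\omega_l)\,\sin\big((\beta-\alpha)\omega_l\big),\qquad 0\le\alpha,\beta<B.$$

For each positive value of $\beta-\alpha$, Hoeffding's inequality bounds the probability of $|\ell_{\alpha\beta}-1|>1/2$ by $2\exp(-J/(8\Gamma^2))\le2\exp(-z)$. As $2B\exp(-z)<1$, some choice gives $\ell_{\alpha\beta}\in[1/2,3/2]$ for all $\alpha<\beta$.

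The array is skew-symmetric and has matrix rank at most $2J\le r$. Take $f=g=0$. Then $\kappa_{\alpha\beta}\le6$ and $H\le7.5$, which gives (4.1). □

**LEMMA 4.2.** *For every $m\ge1$ there is a sweep of rank one with $182^m$ letters and margin $11^{-m}/3000$.*

*Proof.* Use the $182$ integers with $10\le|\alpha|\le100$, and put

$$\ell_{\alpha\beta}=\beta-\alpha+\operatorname{sgn}(\alpha)(|\beta|-|\alpha|),\qquad p_\alpha=\operatorname{sgn}\alpha,\quad q_\beta=|\beta|-55.$$

For letters of equal sign, $\ell_{\alpha\beta}=2(\beta-\alpha)$ and $\kappa_{\alpha\beta}=|\beta-\alpha|$. For letters of opposite sign, $\ell_{\alpha\beta}=-2\alpha$ and $\kappa_{\alpha\beta}\le180$. This is a sweep, and for $\alpha\ne\beta$,

$$|\ell_{\alpha\beta}|-\kappa_{\alpha\beta}/10\ge1.9,\qquad |\ell_{\alpha\beta}|+\kappa_{\alpha\beta}/10\le218.$$

Take its $m$th power with $\lambda=1/11$. If $i_a\ne j_a$, then $\sum_{b\ge a}L^{ab}_{ij}$ has the sign of $j_a-i_a$ and modulus between $1.9\lambda^{2a}$ and $218\lambda^{2a}$.

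Let $a$ be the first position where $i$ and $j$ differ. Later positions contribute at most $218\lambda^{2a}/120<1.82\lambda^{2a}$. Thus $L$ is a sweep in lexicographic order, and $0.08\lambda^{2a}\le|L_{ij}|\le220$.

In (4.2) we have $|P_i|\le1.1$, $|Q_i|\le49.5$, $|P_i-P_j|\le2.2\lambda^a$ and $|Q_i-Q_j|\le99\lambda^a$. The new sweep therefore has $\kappa_{ij}\le218\lambda^a$ and $H\le438$. Inequality (4.1) follows with $\rho=\lambda^m/3000$. □

## 5. From Sweeps to Linear Programs

Fix a sweep of rank $r$ and margin $\rho$. Label its letters $0,\dots,B-1$, and scale it so that $H=1$. For $k\ge3$, let $L$ be its $k$th power with $\lambda=\rho/8$. Put

$$\theta=\frac1{8B},\qquad t_i=\sum_{a=0}^{k-1}\theta^{a+1}i_a,\qquad \epsilon=(\theta\lambda^2)^k=\Big(\frac{\rho^2}{512B}\Big)^k.$$

The $B^k$ numbers $t_i$ are distinct and lie in $[0,1]$.

Consider the game in which the minimizer chooses a word $i$, the maximizer chooses a word $j$, and the payoff is

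$$\Big(t-\frac{t_i+t_j}2\Big)L_{ij}.\tag{5.1}$$

At $t=t_j$ the pair $(j,j)$ will be a saddle point, so solving the game reveals the digits of $t$. The game has $B^k$ strategies. We shall keep this property with only $O(k^3)$ variables.

### 5.1. A Local Certificate of Optimality

Call a function of a word, or of a pair of words, *local* if it depends only on the letters in some three positions.

**LEMMA 5.1.** *The function*

$$(t_j-t_i)L_{ij}-\frac\epsilon2\,\#\{h:i_h\ne j_h\}$$

*is a sum of nonnegative local functions.*

*Proof.* Put $\tau^c=\theta^{c+1}(j_c-i_c)$. Then $(t_j-t_i)L_{ij}$ is the sum of the local terms $\tau^cL^{ab}$ with $a\le b$. Group them by $h=\min\{a,c\}$. Every term in group $h$ vanishes when $i_h=j_h$.

Suppose $i_h\ne j_h$. The leading term $W_h=\tau^hL^{hh}$ is at least $\theta^{h+1}\lambda^{2h}\rho^2\ge\epsilon$. By (4.1),

$$\begin{aligned}|\tau^c|&\le B\theta^{c-h}|\tau^h|&&(c>h),\\ |L^{hb}|&\le\lambda^{b-h}\rho^{-1}|L^{hh}|&&(b>h),\\ |L^{ab}|&\le\lambda^{a+b-2h}\rho^{-2}|L^{hh}|&&(h<a\le b).\end{aligned}$$

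The coefficients in these three lines sum to at most $1/7$, $1/7$ and $1/49$. Hence each other term in group $h$ satisfies $|\tau^cL^{ab}|\le\omega_{abc}W_h$ for all pairs of words. The weights $\omega_{abc}$ do not depend on the words, and their sum over the group is at most

$$\Big(1+\frac17\Big)\Big(1+\frac17+\frac1{49}\Big)-1<\frac12.$$

Each function $\tau^cL^{ab}+\omega_{abc}W_h$ is nonnegative, and it is local because $h\in\{a,c\}$. What remains of the group is $W_h$ times a constant greater than $1/2$. This stays nonnegative after we subtract $\epsilon/2$ times the indicator of $i_h\ne j_h$. □

### 5.2. The Segment

We use local marginals, as in the relaxations of Sherali and Adams [16]. For a word $i$, let $\phi(i)$ have one block of $B^3$ coordinates for each set of three positions. That block is the indicator vector of the three letters of $i$. Let $U$ be the set of nonnegative vectors in the affine hull of the points $\phi(i)$.

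Each block of a vector in $U$ is a probability distribution. A local function of one word therefore has a unique affine extension to $U$, with values between the minimum and maximum of the function. The same holds for biaffine extensions of local functions of two words. Let $\psi_{a\alpha}$ be a linear function extending the indicator of $i_a=\alpha$. On $U$ these functions are nonnegative, and $\sum_\alpha\psi_{a\alpha}=1$.

The average of the points $\phi(i)$ is $w^0=B^{-3}e$. By (4.2), the payoff (5.1) extends to $U\times U$ as

$$\Phi_t(u,w)=u^TM_tw+t\,f^Tu+t\,g^Tw,\qquad M_t=M_0+t\dot M,\quad \operatorname{rank}\dot M\le r.$$

Here $f,g,\dot M$ represent $F_i,G_j,P_i^TQ_j$, and $M_0$ represents $-\frac12(t_i+t_j)L_{ij}$, which is a sum of local functions. By moving a constant from $G$ to $F$, we may assume $g^Tw^0=0$. All weights decay geometrically, so the entries of $M_t,f,g$ are bounded independently of $k$.

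Let the columns of $Z$ be an orthonormal basis of the direction space of the affine hull. Let the rows of $E$ be an orthonormal basis of its orthogonal complement. Our linear program has $n=2\binom k3B^3$ variables $x=(u,\sigma)$:

$$\begin{aligned}\text{minimize}\quad&(M_tw^0+tf)^Tu+(w^0)^T\sigma\\ \text{subject to}\quad&Eu=Ew^0,\\&Z^T(M_t^Tu+\sigma)=-tZ^Tg,\\&u,\sigma\ge0.\end{aligned}\tag{5.2}$$

For multipliers $y=(y_1,y_2)$, put $w=w^0-Zy_2$. The Lagrangian is

$$\Phi_t(u,w)+w^T\sigma+y_1^TE(w^0-u).\tag{5.3}$$

The dual slack of $\sigma$ is $w$. Thus primal feasibility implies $u\in U$, and dual feasibility implies $w\in U$.

**LEMMA 5.2.** *The problems (5.2) form a segment of rank at most $r$. For every $\mu$ its perturbation has size at most $2$. For a fixed sweep, these segments are polynomially conditioned as $k$ varies.*

*Proof.* The only nonzero block of $\dot A$ is $Z^T\dot M^T$. A right inverse of $A_t$ maps $(b_1,b_2)$ to $u=E^Tb_1$, $\sigma=Zb_2-M_t^Tu$.

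Since $e^T\phi(i)$ is constant, $Z^Te=0$. For a sufficiently large $R=O(n)$, the choices

$$u=w^0,\quad \sigma=Re-M_t^Tw^0-tg,\quad y_1=-REe,\quad y_2=0$$

give a feasible point with $x,s\ge e/n$. This point, the right inverse and the data have polynomially bounded norms.

By (5.3), $\ell(x_t,y_{t'})$ is the extension of $L$ evaluated at a point of $U\times U$. Its modulus is at most $\sum_{a\le b}\lambda^{a+b}\le(8/7)^2<2$. □

**LEMMA 5.3.** *Every feasible point at $t=t_j$ with $x^Ts\le\epsilon/16$ satisfies $\psi_{aj_a}(u)\ge3/4$ for all $a$.*

*Proof.* Evaluate (5.3) at the given $x$ and at multipliers with $w=\phi(j)$. This gives $c_t^Tx\ge\Phi_t(u,\phi(j))$. Evaluating it at $(\phi(j),0)$ and the given $y$ gives $b_t^Ty\le\Phi_t(\phi(j),w)$. Therefore

$$x^Ts\ge\Phi_{t_j}(u,\phi(j))-\Phi_{t_j}(\phi(j),w).$$

The first term is the extension of $i\mapsto\frac12(t_j-t_i)L_{ij}$. By Lemma 5.1 it is at least $\frac\epsilon4\sum_a(1-\psi_{aj_a}(u))$. The second term, with its minus sign, is the extension of $i\mapsto\frac12(t_i-t_j)L_{ji}$. It is nonnegative by the same lemma. Hence $\sum_a(1-\psi_{aj_a}(u))\le1/4$. □

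### 5.3. Counting the Candidates

**LEMMA 5.4.** *If $32n\mu\le\epsilon$, the segment (5.2) satisfies $K_T\ge B^k/n^{4T+2}$.*

*Proof.* Fix a candidate, a number $l\le T$ of iterations, and one of the $(n+1)^{2l}$ sequences of stepsize choices. We first bound the degree of the final iterate as a rational function of $t$.

Suppose that an iterate has a common denominator $q(t)$, and that $q$ and all numerators have degree at most $\delta$. Initially $\delta=0$. After multiplication by $q^2$, system (2.1) has polynomial entries of degree at most $2\delta+1$, and its order is at most $3n$. The determinants in Cramer's rule thus have degree at most $3n(2\delta+1)$.

In each of the two spaces, the update multiplies the denominator by one such determinant. For a constant stepsize this is the determinant of the system. For a ratio stepsize it is the numerator of the selected component of the direction. The new degree is therefore at most $\delta+6n(2\delta+1)$. After $l$ iterations, $\delta+1\le(13n)^l$, and the denominator is nonzero wherever the run is defined.

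For the final iterate consider the $kB$ polynomials

$$q(t)^2\big(\psi_{a\alpha}(u(t))-1/2\big),$$

each of degree at most $2\delta$. List in increasing order the parameters $t_j$ at which this run succeeds. Two consecutive ones correspond to different words. Since $2n\mu\le\epsilon/16$, Lemma 5.3 shows that one of the polynomials changes sign strictly between them. The run thus succeeds at no more than $1+2kB\delta\le n(13n)^l$ of these parameters, where we used $2kB\le n$.

Since $n\ge16$, we have $13n(n+1)^2\le n^4$. Summing over all runs, the candidate serves at most $\sum_{l\le T}n^{4l+1}\le n^{4T+2}$ of the $B^k$ parameters. □

*Proof of Theorem 2.1.* For a sweep put

$$\gamma^*=\frac{\ln B}{\ln(512B/\rho^2)}.$$

For the sweeps of Lemma 4.2, $\gamma^*$ tends to $\ln182/\ln(182\cdot121)=0.5204\ldots$ as $m$ grows. For $r>46^3$, the sweep of Lemma 4.1 has $\ln(512/\rho^2)<11.21$, and so

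$$\gamma^*>1-11.21\,(65/r)^{1/3}>1-46r^{-1/3}.$$

For every $r\ge1$ we can thus fix a sweep of rank at most $r$ with $\gamma^*>\gamma$.

Given a small $\mu$, take the largest $k$ for which $32n\mu\le\epsilon$. Then $k=O_r(\log(1/\mu))$, $n=O_r(\log^3(1/\mu))$ and $B^k=\mu^{-\gamma^*+o(1)}$. Put $c_r=(\gamma^*-\gamma)/13$. For $T$ in the stated range, $n^{4T+2}\le\mu^{-12c_r-o(1)}$. Lemma 5.4 gives $K_T\ge\mu^{-\gamma}$ once $\mu$ is small enough, and Lemma 5.2 supplies the remaining claims. □

## 6. Conclusions

When the constraint matrix may change, the exponent in the $1/\mu$ bound that follows from one-step absorption is best possible. No bound $\operatorname{poly}(n)\,\mu^{-\gamma}$ with a fixed $\gamma<1$ holds on all polynomially conditioned classes. For each fixed rank $r\ge1$, the worst-case exponent lies strictly between $1/2$ and $1$, and it approaches $1$ at a polynomial rate in $r$.

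The results also separate two meanings of gradual absorption. One may keep the new matrix $A_1$ and remove equal fractions of the two residuals of the old center. This follows the segment

$$\big(A_1,\ b_1-(1-t)\xi_b,\ c_1-(1-t)\xi_c\big).$$

It has rank zero and the same two end centers as the original segment, so by (3.2) it needs at most $1+\sqrt{200V/\mu}$ candidates. Interpolating the data themselves can require nearly the square of this number. Our lower bound concerns solving all the intermediate problems, not reaching the last one.

The constants in our constructions are very large, and the results say nothing about typical instances. We have not determined the exact order of $1-\gamma_r$, which lies between $(r\log r)^{-1/2}$ and $r^{-1/3}$. Any approximation of the array $\operatorname{sgn}(\beta-\alpha)$ with entrywise error at most $1/2$ becomes a sweep of margin $1/12$ after skew-symmetrization, which at most doubles the rank. Replacing $\sqrt{r\ln(r+1)}$ in Theorem 2.2 by $r^a$ with $a<1/2$ would therefore improve the $\Omega(\log^2B)$ bound of [1] on the approximate rank of the triangular matrix.
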